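# The Price of Not Being Able to Experiment

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the confounded pure exploration transductive linear bandit (CPET-LB) problem, a learner must find the best treatment but controls only an instrument, whose effect on the treatment is unknown. The sample complexity bound of Zhao, Jun, Fiez and Jain multiplies the design complexity $\rho^*$ by $\sigma^2\|\theta\|^2(d+\log(1/\delta))$. We reduce this multiplier to the one for unconfounded linear bandits. Up to logarithms, our algorithm uses $\rho^*\log(1/\delta)+(M^*\vee1)(d+\log(1/\delta))$ samples, where $M^*$ measures the weakness of the instruments under the best design. A lower bound against all adaptive algorithms shows that this rate is minimax optimal, up to logarithms, over instances with $\rho^*\le\rho$ and $M^*\le M$ whenever $\rho\ge M\ge1$. A second algorithm attains the optimal leading term $2\rho^*\log(1/\delta)$ as $\delta\to0$, even with more instruments than treatments.

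## 1 Introduction

An online service often cannot decide which feature or membership tier a user adopts. It can only offer an incentive, and the users who accept differ from those who decline. A randomized incentive that affects the outcome only through the user's choice is an instrumental variable, so the best treatment can still be identified. We ask how many additional users this indirect way of experimenting costs.

Zhao, Jun, Fiez and Jain [1] formalized the question as CPET-LB. Their main theorem is the strongest guarantee we know for it. Up to logarithms, it bounds the number of samples by
$$
\rho^*\log\tfrac1\delta+\big(d+\log\tfrac1\delta\big)\Big(\sigma^2\|\theta\|^2(\rho^*+\rho_0)+M_E\Big), \tag{1}
$$
in notation defined below. Without confounding, the first term suffices [2]. The other terms grow with the size of the treatment effects, and one of them multiplies the gap-dependent quantity $\rho^*$ by the dimension. The authors ask for a better dependence on the noise, a tight information-theoretic lower bound, and a treatment of unequal instrument and treatment dimensions.

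**Contributions.** We address all three questions.

- We give a finite-time confidence interval for a refined two-stage least squares (2SLS) estimator. Up to a constant, its width is that of least squares without confounding (Theorem 1).
- We improve (1), under the same noise assumptions and up to logarithms, to
$$
\rho^*\log\tfrac1\delta+\big(d+\log\tfrac1\delta\big)(M^*\vee1),\qquad\text{where } M^*\vee 1\le M_E \tag{2}
$$
(Theorem 4). Every term containing $\|\theta\|$ disappears, and the algorithm needs no bound on $\|\theta\|$.
- We prove a minimax lower bound for adaptive algorithms (Theorem 5). It shows that the term $dM^*$ is necessary, and that not knowing the structural model can cost a factor of nearly $d$.
- We find the exact coefficient of $\log(1/\delta)$ for worst-case noise, allowing the instrument dimension to exceed $d$ (Theorem 6).

**Related Works.** Appendix A compares these results with the literature and credits the techniques we borrow.

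### 1.1 General Problem Formulation

The learner is given finite sets $\mathcal Z,\mathcal W\subset\mathbb R^d$, where $\mathcal Z$ spans $\mathbb R^d$ and $|\mathcal W|\ge2$. At time $t$ it pulls an instrument $z_t\in\mathcal Z$ and observes
$$
x_t=\Gamma^\top z_t+\eta_t,\qquad y_t=x_t^\top\theta+\varepsilon_t .
$$
The vector $\theta\in\mathbb R^d$ and the invertible matrix $\Gamma\in\mathbb R^{d\times d}$ are unknown. A random vector $X$ is *$s^2$-sub-Gaussian* if $\mathbb E e^{a^\top X}\le e^{s^2\|a\|^2/2}$ for all $a$.

**Assumption 1.** Given the past and $z_t$, the noise $\varepsilon_t$ is $1$-sub-Gaussian and $\eta_t$ is $\sigma^2$-sub-Gaussian, for a known $\sigma>0$.

Our $\sigma^2$ is the input $L_\eta$ of [1]. The two noise terms may depend on each other arbitrarily, which is the source of confounding.

**Goal.** Assume $w^*=\arg\max_{w\in\mathcal W}w^\top\theta$ is unique. An algorithm is *$\delta$-PAC* if, on every instance, it stops and returns $w^*$ with probability at least $1-\delta$. Let $\tau$ be its number of pulls. For $w\ne w^*$ put $\Delta_w=(w^*-w)^\top\theta$, with extreme values $\Delta_{\min}$ and $\Delta_{\max}$.

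A *design* is a distribution $\lambda$ on $\mathcal Z$. Let $V(\lambda)=\sum_z\lambda_zzz^\top$ and $A(\lambda,\Gamma)=\Gamma^\top V(\lambda)\Gamma$. With infima over designs of full support, define
$$
\rho^*=\inf_\lambda\max_{w\ne w^*}\frac{\|w^*-w\|^2_{A(\lambda,\Gamma)^{-1}}}{\Delta_w^2},\qquad
M^*=\inf_\lambda\frac{\sigma^2}{s_{\min}(A(\lambda,\Gamma))},\qquad \bar M=M^*\vee1 .
$$
Here $s_{\min}$ denotes the smallest singular value. The quantities in (1) use the E-optimal design $\lambda_E$, which maximizes $s_{\min}(V(\lambda))$:
$$
\rho_0=\max_w\|w^*-w\|^2_{A(\lambda_E,\Gamma)^{-1}},\qquad M_E=\frac{32\sigma^2}{s_{\min}(\Gamma)^2\,s_{\min}(V(\lambda_E))}\vee1 .
$$
Taking $\lambda=\lambda_E$ shows $\bar M\le M_E$. The gap can be a factor of $d$. For the standard basis and $\Gamma=\mathrm{diag}(\gamma,1,\dots,1)$ with $\gamma\le1$, we have $M^*=\sigma^2(\gamma^{-2}+d-1)$ but $M_E\ge32\sigma^2d\gamma^{-2}$.

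### 1.2 Encouragement Designs

In the compliance model, $\mathcal Z=\mathcal W=\{e_1,\dots,e_d\}$ and $x_t$ is the indicator of the treatment the user takes. Hoeffding's lemma allows $\sigma=1$. Suppose a user follows the encouragement with probability $\gamma$ and otherwise picks uniformly, so that $\Gamma=\gamma I+(1-\gamma)\mathbf 1\mathbf 1^\top/d$.

Let the best treatment have value $1$, half of the others have value $1-\Delta\ge1/2$, and the rest have value $0$. Then $\rho^*\asymp d/(\gamma\Delta)^2$, $M^*\le d/\gamma^2$ and $\|\theta\|^2\asymp d$. At constant $\delta$, bound (1) is of order $d^3/(\gamma\Delta)^2$, while (2) is at most of order $d/(\gamma\Delta)^2+d^2/\gamma^2$. The saving is a factor of $d^2$ once $\Delta\le d^{-1/2}$.

**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, $\|v\|_A^2=v^\top Av$, and $\mathbb B$ for the closed unit ball. The letters $c,C$ denote positive absolute constants.

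A *batch* $B$ is a finite multiset of instruments, with size $|B|$ and Gram matrix $V_B=\sum_{z\in B}zz^\top$. The union of two batches is $B+B'$, and $qB$ consists of $q$ copies of $B$. To *play* $B$ is to pull each of its elements once, and $\sum_t$ runs over the pulls of the play under discussion. Finally,
$$
[v]_B=\|V_B^{-1/2}\Gamma^{-\top}v\|=\|v\|_{(\Gamma^\top V_B\Gamma)^{-1}} .
$$

## 2 Estimators and Inference

### 2.1 Estimators

One play of $B$ gives the first-stage estimate and the 2SLS estimate
$$
\widehat\Gamma=V_B^{-1}\sum_tz_tx_t^\top,\qquad \theta_0=\widehat\Gamma^{-1}V_B^{-1}\sum_tz_ty_t. \tag{3}
$$
The error of $\theta_0$ involves the product of $\widehat\Gamma^{-1}$ with noise on which $\widehat\Gamma$ depends. Bounding this product by Cauchy–Schwarz loses a factor of $\sqrt d$. In [1] the two sums in (3) are computed from separate samples. That removes the dependence but changes the effective noise to $\varepsilon_t+\eta_t^\top\theta$.

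We instead apply $\widehat\Gamma^{-1}$ to fresh *residuals*. If the current estimate has error $e$, the noise in a residual is $\varepsilon_t-\eta_t^\top e$. This has constant size once $\sigma\|e\|\le1$. Repeating the correction shrinks the bias geometrically, and all but the last repetition can use a small *anchor* batch $Q\subseteq B$. Let $J=\lceil\log d\rceil$.

> **Algorithm 1: Refine$(Q,B)$**
> 1. Play $B$ and compute $\widehat\Gamma$ and $\theta_0$ by (3).
> 2. Let $B^1=\dots=B^J=Q$ and $B^{J+1}=B$. For $j=1,\dots,J+1$, play $B^j$ and set
> $$\theta_j=\theta_{j-1}+\widehat\Gamma^{-1}V_{B^j}^{-1}\textstyle\sum_tz_t(y_t-x_t^\top\theta_{j-1}).$$
> 3. Return $\widehat\Gamma$ and $\widehat\theta=\theta_{J+1}$.

If $\widehat\Gamma$ is singular, the learner stops with an arbitrary answer. This happens only on the failure events below.

### 2.2 Confidence Intervals

**Theorem 1.** *Let $\ell\ge1$ and $\beta=6\sqrt{d+\ell}$. Let the batches $Q\subseteq B$ and a finite set $\mathcal V\subset\mathbb R^d$ be determined by the past, and suppose that*
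$$
s_{\min}(V_Q^{1/2}\Gamma)\ge16\sigma\beta. \tag{4}
$$
*With conditional probability at least $1-(J+2+2|\mathcal V|)e^{-\ell}$, the output of Algorithm 1 satisfies $\|V_B^{1/2}(\widehat\Gamma-\Gamma)\|\le\sigma\beta$ and*
$$
|v^\top(\widehat\theta-\theta)|\le4\sqrt\ell\,[v]_B\qquad\text{for all }v\in\mathcal V .
$$

The proof is in Appendix C. The factor $\sigma\sqrt d$ appears only in condition (4), which does not depend on the accuracy sought. This is why it contributes only an additive term to (2).

## 3 Adaptive Experimental Design Algorithms

Our design problems have a common form. For a compact set $\mathcal G\subset\mathbb R^d$, consider the convex program
$$
\mathrm{val}(\mathcal G)=\min\Big\{\sum_zn_z:\ n\in[0,\infty)^{\mathcal Z},\ \sum_zn_zzz^\top\succeq gg^\top\text{ for all }g\in\mathcal G\Big\}.
$$
For $V\succ0$, the condition $V\succeq gg^\top$ is equivalent to $\|g\|_{V^{-1}}\le1$. Hence
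$$
\rho^*=\mathrm{val}\big(\{\Gamma^{-\top}(w^*-w)/\Delta_w:w\neq w^*\}\big),\qquad M^*=\sigma^2\,\mathrm{val}(\Gamma^{-\top}\mathbb B). \tag{5}
$$
The Kiefer–Wolfowitz theorem [3] states that $\mathrm{val}(\mathcal Z)=d$. We use the following standard rounding fact.

**Lemma 2.** *There is a batch $B=\mathrm{Design}(\mathcal G)$ with $V_B\succeq gg^\top$ for all $g\in\mathcal G$ and $|B|\le9\,\mathrm{val}(\mathcal G)+4(d+1)$.*

Algorithms 2 and 3 share a round counter $k$ and the parameters
$$
\ell_k=\log\frac{2k^2(J+2+2|\mathcal W|)}{\delta},\qquad\beta_k=6\sqrt{d+\ell_k},\qquad b_k=\sigma\beta_k .
$$

### 3.1 Warm-Up: Finding an Anchor Batch

The cheapest batch satisfying (4) depends on $\Gamma$. We search for it optimistically, by designing for a matrix upper confidence bound $U_k$ on $\Gamma\Gamma^\top$. Optimism keeps each attempt cheap, and each failed attempt improves the next.

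> **Algorithm 2: Anchor**
>
> Set $B_1=\mathrm{Design}(\beta_1\mathcal Z/\sqrt d)$. For $k=1,2,\dots$:
> 1. Play $B_k$ and compute $\widehat\Gamma_k$ by (3).
> 2. If $s_{\min}(V_{B_k}^{1/2}\widehat\Gamma_k)\ge17b_k$, set $k_0=k$ and return.
> 3. Set $U_k=2\widehat\Gamma_k\widehat\Gamma_k^\top+2b_k^2V_{B_k}^{-1}$ and $B_{k+1}=B_1+\mathrm{Design}(72\,b_{k+1}U_k^{-1/2}\mathbb B)$.

**Proposition 3.** *Suppose $\|V_{B_k}^{1/2}(\widehat\Gamma_k-\Gamma)\|\le b_k$ in every round of Algorithm 2. Then $k_0\le2+\log_2(324\,d\bar M)$, each batch played has size $|B_k|\le C\bar M\beta_k^2$, and $s_{\min}(V_{B_{k_0}}^{1/2}\Gamma)\ge16b_{k_0}$.*

### 3.2 Fully Unknown Structural Model

The main algorithm is a phased elimination, as in [1, 2]. As in [1], each design uses the previous round's estimate of $\Gamma$. The anchor makes the resulting error a small fraction of the previous width $h_k$, so no inner stopping rule is needed.

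> **Algorithm 3: Anchored elimination**
>
> Run Algorithm 2, and put $Q_k=\lceil\beta_k^2/\beta_{k_0}^2\rceil B_{k_0}$ for $k>k_0$. Initialize $k=k_0+1$, $\mathcal W_k=\mathcal W$, $B_k=Q_k$ and
> $$h_k=2\max_{w,w'\in\mathcal W}\|V_{B_{k_0}}^{-1/2}\widehat\Gamma_{k_0}^{-\top}(w-w')\|.$$
> While $|\mathcal W_k|>1$:
> 1. $(\widehat\Gamma_k,\widehat\theta_k)=\mathrm{Refine}(Q_k,B_k)$.
> 2. $\mathcal W_{k+1}=\{w\in\mathcal W_k:\ \max_{w'\in\mathcal W_k}(w'-w)^\top\widehat\theta_k\le4\sqrt{\ell_k}\,h_k\}$.
> 3. $B_{k+1}=Q_{k+1}+\mathrm{Design}\big(\{4h_k^{-1}\widehat\Gamma_k^{-\top}(w-w'):w,w'\in\mathcal W_{k+1}\}\big)$.
> 4. Set $h_{k+1}=h_k/2$ and increase $k$ by one.
>
> Return the remaining element.

**Sample Complexity Guarantee.** Define the logarithmic quantities
$$
\Lambda=\log\big(3d\bar M(1+\rho^*)\Delta_{\max}/\Delta_{\min}\big),\qquad L=\log(\Lambda|\mathcal W|/\delta).
$$

**Theorem 4.** *Algorithm 3 uses only $\mathcal Z,\mathcal W,\sigma$ and $\delta$. With probability at least $1-\delta$, it returns $w^*$ and*
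$$
\tau\le C\rho^*L\log\frac{2\Delta_{\max}}{\Delta_{\min}}+C\bar M(d+L)\,\Lambda\log(2d).
$$

Lemma 2, Proposition 3 and Theorem 4 are proved in Appendix D. The first term has the form of the RAGE guarantee [2] for a linear bandit with known arms $\Gamma^\top z$ and unit noise. The second depends on $\theta$ only through the logarithm $\Lambda$.

**Lower bound.** Fix $\sigma>0$, $\mathcal Z=\{e_1,\dots,e_d\}$ and $\mathcal W=\{e_d,-e_d\}$. Let $\mathcal C(d,\rho,M)$ be the class of instances with $\rho^*\le\rho$, $M^*\le M$ and $\sigma\|\theta\|\le1$ whose noise is i.i.d., jointly Gaussian (possibly degenerate), and satisfies Assumption 1.

**Theorem 5.** *There are absolute constants $c,d_0>0$ with the following property. Let $d\ge d_0$, $\rho,M>0$ and $\delta\le1/5$. Suppose an adaptive, possibly randomized algorithm returns $w^*$ within $N$ pulls with probability at least $1-\delta$ on every instance in $\mathcal C(d,\rho,M)$. Then*
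$$
N\ge c\Big(\rho\log\frac1\delta+\frac{d\,(\rho\wedge M)}{\log^7d}\Big).
$$

The proof is in Appendix B. For $\rho\ge M\ge1$, Theorems 4 and 5 show that the minimax sample complexity of this class is $\rho\log(1/\delta)+dM$, up to factors polylogarithmic in $d$ and $\rho$.

**Remark.** On this class, $y_t-z_t^\top\Gamma\theta$ is $4$-sub-Gaussian. A learner who knows $\Gamma$ therefore needs only $O(\rho\log(1/\delta)+d)$ pulls, using least squares on one rounded optimal design. For $\rho=M\ge d$ and constant $\delta$, not knowing $\Gamma$ costs a factor of $d$, up to logarithms.

### 3.3 The Exact Constant and Additional Instruments

This separation vanishes as $\delta\to0$. In this subsection, $\mathcal Z$ spans $\mathbb R^m$ for some $m\ge d$, and $\Gamma\in\mathbb R^{m\times d}$ has rank $d$. The definition of $\rho^*$ is unchanged, and $f(\lambda;\Gamma,\theta)$ denotes the objective minimized there.

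> **Algorithm 4: Explore and verify**
>
> For $i=1,2,\dots$, put $L_i=i+\log(1/\delta)$, $\omega=L_i^{-1/10}$ and $R=\sqrt m+\sqrt{2L_i}$.
> 1. Pull each instrument $\lceil L_i^{4/5}\rceil$ times. Regress $x$ and $y$ on $z$ to obtain estimates $\widetilde\Gamma$ of $\Gamma$ and $\widetilde\mu$ of $\Gamma\theta$. Put $\widetilde\theta=\widetilde\Gamma^{+}\widetilde\mu$, using the pseudoinverse. Skip to the next $i$ unless $\widetilde\Gamma$ has rank $d$ and $w^\top\widetilde\theta$ has a unique maximizer $\widetilde w\in\mathcal W$.
> 2. Minimize $f(\lambda;\widetilde\Gamma,\widetilde\theta)$ over designs with all $\lambda_z\ge\omega/|\mathcal Z|$. Call the minimizer $\widetilde\lambda$ and the minimum $\widetilde\rho$. Skip to the next $i$ if $\widetilde\rho>L_i$.
> 3. Play the batch $B$ containing $\lceil(1+\omega)\widetilde\rho R^2\widetilde\lambda_z\rceil$ copies of each $z$, and form
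> $$\Theta_i=\big\{\theta':\|V_B^{-1/2}\textstyle\sum_tz_t(y_t-x_t^\top\theta')\|\le R\big\}.$$
> Return $\widetilde w$ if it uniquely maximizes $w^\top\theta'$ for every $\theta'\in\Theta_i$.

**Theorem 6.** *Algorithm 4 is $\delta$-PAC and does not use $\sigma$. Fix $(\mathcal Z,\mathcal W,\Gamma,\theta,\sigma)$. As $\delta\to0$, uniformly over noise satisfying Assumption 1,*
$$
\mathbb E\tau\le2\rho^*\log(1/\delta)+O\big(\log^{9/10}(1/\delta)\big).
$$
*Conversely, there is such a noise law under which every $\delta$-PAC algorithm has $\mathbb E\tau\ge2\rho^*\log\frac1{2.4\delta}$, even if it knows $\Gamma$.*

The proof is in Appendix E. The converse is the classical linear bandit bound [2, 4]. The new statement is that it can be attained under confounding with $\Gamma$ unknown.

**Remark.** The lower bound in [1] is $\frac12\mathrm{Var}(\eta^\top\theta+\varepsilon)\rho^*\log(1/\delta)$. As its authors note, it concerns one particular non-adaptive estimator. Theorem 6 shows that this variance factor does not extend to all algorithms.

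## 4 Conclusion

Confounding and an unknown structural model add a burn-in cost to pure exploration but do not inflate the gap-dependent cost. In the minimax sense, the burn-in is $dM$ up to logarithms when $\rho\ge M\ge1$.

Three questions remain. Our bounds do not match when $\rho\ll M$. For $m>d$ our guarantee is only asymptotic. Finally, the constant $2\rho^*$ is optimal for each $(\Gamma,\theta)$ under the worst noise law, and particular noise laws may be easier.

# Appendix

## A Related Works

The closest work is [1]. From it we take the model, the quantity $\rho^*$, and the idea of combining a design based on an earlier estimate of $\Gamma$ with well-conditioned samples. The elimination scheme comes from RAGE [2]. Asymptotically optimal algorithms for unconfounded linear bandits appear in [5, 6]. Algorithm 4 follows the explore-and-verify pattern of Karnin [7].

Among later works, BRACE [8] identifies the best treatment under noncompliance using uniform sampling. Like Algorithm 2, it certifies the first-stage matrix before inverting it. Its guarantee depends on the smallest gap and a norm of the inverse compliance matrix, rather than on $\rho^*$. Oprescu et al. [9] estimate an average effect with a binary instrument. Abouei et al. [10] seek the best action when the reward depends only on an observed intermediate variable. In our notation their target is the best instrument.

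The set $\Theta_i$ is an Anderson–Rubin confidence set [11]. Della Vecchia and Basu [12] give sequential 2SLS ellipsoids that scale with the structural noise, with squared radius growing linearly in the dimension. Xia et al. [13] bound linear functionals of the instrumental variable estimator. Their bound has a second-order trace term which, for well-conditioned instruments, is dominated by the leading term only after about $d^2$ samples. Lin et al. [14] study this quadratic barrier for general Z-estimators. Theorem 1 needs about $d\log d$ samples in that regime, up to logarithms. Iterating a one-step correction is an established device, used with instruments in [15], as is fitting different nuisances on different samples [16].

Query lower bounds for linear systems [17, 18] concern exact matrix-vector products and recovery of the whole solution. Theorem 5 concerns noisy queries and the sign of one coordinate. Its construction uses the classical encoding of a matrix product in the inverse of a block bidiagonal matrix. A version of this encoding appears, for example, in the hardness proof of [19].

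## B Proofs of the lower bound

It suffices to prove each of the two terms in Theorem 5 separately. Throughout, $o(1)$ refers to $d\to\infty$, uniformly in all other parameters.

### B.1 The first term

Take $\Gamma=\gamma I$, $\eta_t=0$, $\varepsilon_t\sim\mathcal N(0,1)$ and $\theta=\pm e_d/(\gamma\sqrt\rho)$. Then $\rho^*=\rho$, and both instances belong to the class for large $\gamma$. One pull contributes at most $2/\rho$ to their Kullback–Leibler divergence.

The Bretagnolle–Huber inequality [3] states that $P(E^c)+P'(E)\ge\frac12e^{-\mathrm{KL}(P,P')}$ for any event $E$. It gives $2\delta\ge\frac12e^{-2N/\rho}$. Hence $N\ge\frac\rho2\log\frac1{4\delta}\ge c\rho\log\frac1\delta$.

### B.2 The second term

**Instance definition.** Let $\mu=\rho\wedge M$, $k=\lceil2\log_2d\rceil$ and $n=\lfloor(d-1)/(k+1)\rfloor$. Let $R_1,\dots,R_k$ be independent $n\times n$ matrices with i.i.d. $\mathcal N(0,1/n)$ entries, and let $g\sim\mathcal N(0,I_n)$ be independent of them. For a sign $\chi\in\{\pm1\}$ put
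$$
v_0=e_1\in\mathbb R^n,\qquad v_j=R_jv_{j-1},\qquad u_j=v_j/\|v_j\|,\qquad h=\chi u_k+g/\sqrt n .
$$
Split the first $(k+1)n$ coordinates of $\mathbb R^d$ into blocks $0,\dots,k$ of size $n$. Let $\mathbf R$ be the $d\times d$ matrix whose block $(j,j-1)$ is $R_j$, whose last row contains $h^\top$ in block $k$, and whose other entries vanish. Define
$$
\Gamma=\gamma(I-\mathbf R),\qquad\theta=\frac{(v_0,\dots,v_k,0,\dots,0,h^\top v_k)}{5\sigma\sqrt k},\qquad\gamma^2=\frac{400\cdot99^2\,k^4d\sigma^2}{\mu}.
$$
The noise is $\eta_t\sim\mathcal N(0,\sigma^2I)$ and $\varepsilon_t=-\eta_t^\top\theta$.

Since $\Gamma\theta=\gamma e_1/(5\sigma\sqrt k)$, the outcome $y_t=z_t^\top\Gamma\theta$ carries no information. A pull reveals one row of $\Gamma$ with Gaussian noise. Let $\mathbb P_\chi$ be the joint law of the instance and the run.

**Step 1: the instance is in the class with probability $1-o(1)$.** Let $P$ be a product of consecutive matrices $R_j$, and let $p=\lfloor n/k\rfloor$. For a fixed unit vector $x$, the variable $\|Px\|^2$ is a product of at most $k$ independent $\chi_n^2/n$ variables. Each has $p$-th moment $\prod_{i<p}(1+2i/n)\le e^{p^2/n}$. Thus $\mathbb E\|Px\|^{2p}\le e^p$.

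If $x^*$ is a top right singular vector of $P$, then $\|Px\|\ge\|P\|\,|x^\top x^*|$. For $x$ uniform on the sphere,
$$
\mathbb E_x(x^\top x^*)^{2p}=\frac{(2p-1)!!}{n(n+2)\cdots(n+2p-2)}\ge\Big(\frac p{3en}\Big)^p\ge(6ek)^{-p}.
$$
Hence $\mathbb E\|P\|^{2p}\le(6e^2k)^p$. By Markov's inequality, all such products have norm at most $11\sqrt k$, except with probability $k^2e^{-p}=o(1)$.

Also, $\|v_j\|^2$ has mean $1$ and variance $(1+2/n)^j-1=O(k/n)$. By Chebyshev's inequality, with probability $1-o(1)$,
$$
\tfrac12\le\|v_j\|\le2\ \text{ for all }j,\qquad|h^\top u_k-\chi|\le\tfrac12,\qquad\|h\|\le3 .
$$
On these events $\sigma^2\|\theta\|^2\le(4k+13)/(25k)\le1$, so Assumption 1 holds. Moreover $w^*=\chi e_d$ and $\theta_d^2\ge1/(400\sigma^2k)$.

Each power of $\mathbf R$ has at most one nonzero block in each block row and block column, so its norm is at most $33\sqrt k$. Since $\mathbf R^{k+2}=0$, the Neumann series gives $\|\Gamma^{-1}\|\le99k^{3/2}/\gamma$. The uniform design then yields
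$$
M^*\le\sigma^2d\|\Gamma^{-1}\|^2\le\mu,\qquad\rho^*\le d\|\Gamma^{-1}\|^2/\theta_d^2\le\mu .
$$
Let $E$ be the event that the algorithm returns $e_d$ within $N$ pulls. By the hypothesis of the theorem,
$$
\mathbb P_+(E)\ge\tfrac45-o(1),\qquad\mathbb P_-(E)\le\tfrac15+o(1). \tag{6}
$$

**Step 2: reduction to a fixed set of rows.** Call the $kn$ rows of $R_1,\dots,R_k$ the *random rows*, and identify each with the instrument that reveals it. Put
$$
t_0=\frac{n\sigma^2}{512\gamma^2},\qquad r=\lfloor c_1n/k\rfloor .
$$
Choose the absolute constant $c_1\le1/512$ so small that $(ekn/r)^r\le e^{n/1024}$. This bounds the number of sets of at most $r$ random rows. Since $rt_0\ge c\,d\mu/\log^7d$, it suffices to derive a contradiction from $N\le rt_0$.

A random row is *heavy* if it is pulled more than $t_0$ times. On $E$ there are at most $r$ heavy rows. For a fixed set $S$ with $|S|\le r$, let $E_S$ be the event that $E$ occurs and the set of heavy rows is exactly $S$.

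Generate each instrument's noise in advance as an infinite sequence. Let $\mathcal O$ consist of:

- the algorithm's random seed;
- the exact rows in $S$, and their noise sequences;
- the first $\lfloor t_0\rfloor$ responses of each random row outside $S$;
- the noise sequences of the instruments that are not random rows.

The law of $\mathcal O$ does not depend on $\chi$. From $(\mathcal O,h)$ one can simulate the algorithm until it tries to make a row outside $S$ heavy, at which point $E_S$ has failed. So $E_S$ is determined by $(\mathcal O,h)$, through the same rule for both signs.

**Step 3: a coupling.** Let $\widehat R_j=\mathbb E[R_j\mid\mathcal O]$. By Gaussian conditioning, the rows of the matrices $\widehat R_j$ are independent, with row $i$ of $\widehat R_j$ distributed as $\mathcal N(0,p_{ji}I/n)$. Here $p_{ji}=1$ for rows in $S$, and $p_{ji}\le t_0\gamma^2/(n\sigma^2)=1/512$ otherwise. In particular, $\sum_ip_{ji}\le n/256$.

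The residual matrices $R_j-\widehat R_j$ are independent of one another and of $\mathcal O$, and have independent rows $\mathcal N(0,(1-p_{ji})I/n)$. Put $\zeta_j=(R_j-\widehat R_j)u_{j-1}$. Because $u_{j-1}$ is a unit vector, the law of $\zeta_j$ given $\mathcal O$ and the earlier residual matrices is $\mathcal N(0,\mathrm{diag}_i(1-p_{ji})/n)$. Hence the $\zeta_j$ are symmetric, mutually independent, and independent of $\mathcal O$.

Write $\pi(a)=a/\|a\|$. Then $u_j=\pi(\widehat R_ju_{j-1}+\zeta_j)$. Define a second chain by
$$
u_0'=-u_0,\qquad u'_j=\pi(\widehat R_ju'_{j-1}+\zeta_j).
$$
The sequence $(-u'_j)$ obeys the recursion for $(u_j)$ with $-\zeta_j$ in place of $\zeta_j$. Therefore $(\mathcal O,u_k')$ and $(\mathcal O,-u_k)$ have the same law. It follows that $(\mathcal O,h)$ is distributed as $(\mathcal O,u_k+g/\sqrt n)$ under $\mathbb P_+$ and as $(\mathcal O,u'_k+g/\sqrt n)$ under $\mathbb P_-$.

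**Step 4: the chains contract.** The matrix $\widehat R_j$ is independent of $(u_{j-1},u'_{j-1})$. Conditionally on this pair, $\|\widehat R_j(u_{j-1}-u'_{j-1})\|^2$ has the law of
$$
\|u_{j-1}-u'_{j-1}\|^2\cdot\frac1n\sum_ip_{ji}X_i^2,
$$
with $X_i$ i.i.d. standard normal. For $q\in[0,1]$ we have $\mathbb Ee^{qX_i^2/4}=(1-q/2)^{-1/2}\le e^{q/2}$. Thus
$$
\mathbb P\Big(\frac1n\sum_ip_{ji}X_i^2>\frac1{64}\Big)\le e^{-n/256+n/512}=e^{-n/512}.
$$
Next, $n\|\widehat R_ju_{j-1}+\zeta_j\|^2=n\|R_ju_{j-1}\|^2$ is $\chi^2_n$. By the Chernoff bound, it is below $n/4$ with probability at most $(e^{3/4}/4)^{n/2}\le e^{-n/512}$.

Outside these two events, the inequality $\|\pi(a)-\pi(a')\|\le2\|a-a'\|/\|a\|$ gives $\|u_j-u'_j\|\le\frac12\|u_{j-1}-u'_{j-1}\|$. Therefore $\|u_k-u_k'\|\le2/d^2$, except with probability $2ke^{-n/512}$.

**Step 5: conclusion.** Condition on $(\mathcal O,u_k,u'_k)$ with $\|u_k-u'_k\|\le2/d^2$, and put $a=\sqrt n(u_k-u_k')$. The log-likelihood ratio of $\mathcal N(u_k,I/n)$ to $\mathcal N(u_k',I/n)$, evaluated at $u_k+g/\sqrt n$, is $a^\top g+\|a\|^2/2$. Except with probability $e^{-n/2}$, this is at most $\sqrt n\|a\|+\|a\|^2/2\le4/d$. Consequently,
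$$
\mathbb P_+(E_S)\le e^{4/d}\,\mathbb P_-(E_S)+(2k+1)e^{-n/512}.
$$
The events $E_S$ partition $E$, and there are at most $e^{n/1024}$ of them. Summing gives $\mathbb P_+(E)\le e^{4/d}\mathbb P_-(E)+o(1)$. This contradicts (6) for large $d$. ∎

## C Proofs of the confidence interval

**Lemma 7.** *Let the instruments lie in $\mathbb R^m$ with $m\ge d$. Let a batch $B$ with $V_B\succ0$ and a vector $e\in\mathbb R^d$ be determined by the past. For a play of $B$, put*
$$
\xi=V_B^{-1/2}\sum_tz_t\varepsilon_t,\qquad G=V_B^{-1/2}\sum_tz_t\eta_t^\top .
$$
*Conditionally on the past, $\xi-Ge$ is $(1+\sigma\|e\|)^2$-sub-Gaussian. Moreover, each of the following holds with conditional probability at least $1-e^{-\ell}$:*
$$
\|\xi-Ge\|\le(1+\sigma\|e\|)(\sqrt m+\sqrt{2\ell}),\qquad\|G\|\le6\sigma\sqrt{m+\ell}.
$$

*Proof.* By Hölder's inequality, $\varepsilon_t-\eta_t^\top e$ is conditionally $(1+\sigma\|e\|)^2$-sub-Gaussian. The weights $a^\top V_B^{-1/2}z_t$ are fixed before the play, and their squares sum to $\|a\|^2$. Iterated conditioning proves the first claim.

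By [20], an $s^2$-sub-Gaussian vector in $\mathbb R^m$ has squared norm at most $s^2(m+2\sqrt{m\ell}+2\ell)$ with probability at least $1-e^{-\ell}$. This proves the first inequality.

For unit vectors $a,a'$, the same conditioning shows that $a^\top Ga'$ is $\sigma^2$-sub-Gaussian. Take $1/4$-nets of the two unit spheres, each of size at most $9^m$. Then $\|G\|$ is at most twice the maximum of $a^\top Ga'$ over the nets. So the second inequality fails with probability at most $81^me^{-9(m+\ell)/2}\le e^{-\ell}$. ∎

**Lemma 8.** *Let $b>0$ and $Q\subseteq B$. Suppose $s_{\min}(V_Q^{1/2}\Gamma)\ge16b$ and $\|V_B^{1/2}(\widehat\Gamma-\Gamma)\|\le b$. Then $\widehat\Gamma$ is invertible. With $T=I-\widehat\Gamma^{-1}\Gamma$, every vector $v$ and batch $B'\supseteq Q$ satisfy $\widehat\Gamma^{-\top}v=\Gamma^{-\top}(v-T^\top v)$ and*
$$
\|T\|\le\tfrac1{15},\qquad\|\widehat\Gamma^{-1}V_{B'}^{-1/2}\|\le\tfrac1{15b},\qquad\|T^\top v\|\le\tfrac{16}{15}b\,[v]_B,\qquad[T^\top v]_{B'}\le\tfrac1{15}[v]_B .
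$$

*Proof.* For every $B'\supseteq Q$ we have $\|\Gamma^{-1}V_{B'}^{-1/2}\|\le1/(16b)$. Let
$$
F=\Gamma^{-1}(\widehat\Gamma-\Gamma)=\big(\Gamma^{-1}V_B^{-1/2}\big)\big(V_B^{1/2}(\widehat\Gamma-\Gamma)\big).
$$
Then $\|F\|\le1/16$ and $\|F^\top v\|\le b[v]_B$. Hence $\|(I+F)^{-1}\|\le16/15$, and
$$
\widehat\Gamma^{-1}=(I+F)^{-1}\Gamma^{-1}=(I-T)\Gamma^{-1},\qquad T=F(I+F)^{-1}.
$$
These give the identity and the first three inequalities. The last follows from the third and $[u]_{B'}\le\|u\|/(16b)$. ∎

**Proof of Theorem 1.** Let $\xi_j,G_j$ be the variables of Lemma 7 for the play that produces $\theta_j$. Put $B^0=B$, $H_j=\widehat\Gamma^{-1}V_{B^j}^{-1/2}$ and $r_j=\theta_j-\theta$. Note that $\sqrt d+\sqrt{2\ell}\le\beta/3$.

*The first play.* We have $V_B^{1/2}(\widehat\Gamma-\Gamma)=G_0$. Except with probability $2e^{-\ell}$, both $\|G_0\|\le\sigma\beta$ and $\|\xi_0\|\le\beta/3$. Condition on such a first play. Then $T$ and all $H_j$ are fixed, and Lemma 8 applies with $b=\sigma\beta$. From (3), $r_0=H_0\xi_0$, so $\sigma\|r_0\|\le1/45$.

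*The recursion.* Since $y_t-x_t^\top\theta_{j-1}=\varepsilon_t-\eta_t^\top r_{j-1}-z_t^\top\Gamma r_{j-1}$,
$$
r_j=Tr_{j-1}+H_j\nu_j,\qquad\nu_j=\xi_j-G_jr_{j-1}.
$$
Let $\bar\nu_j=\nu_j\mathbf 1\{\sigma\|r_{j-1}\|\le1\}$. By Lemma 7, $\bar\nu_j$ is $4$-sub-Gaussian given the earlier plays. Also, $\|\bar\nu_j\|\le2\beta/3$ for all $j\le J$, except with probability $Je^{-\ell}$.

On that event, for $j\le J$, the bound $\sigma\|r_{j-1}\|\le1$ implies $\sigma\|r_j\|\le\frac1{15}+\frac2{45}\le1$. By induction, $\nu_j=\bar\nu_j$ for all $j\le J+1$. Unrolling the recursion gives
$$
v^\top r_{J+1}=v^\top T^{J+1}r_0+\sum_{j=1}^{J+1}a_j^\top\bar\nu_j,\qquad a_j=H_j^\top(T^\top)^{J+1-j}v. \tag{7}
$$

*The sum in (7).* By Lemma 8, $\|a_{J+1}\|=[v-T^\top v]_B\le\frac{16}{15}[v]_B$. For $j\le J$,
$$
\|a_j\|\le\|H_j\|\,\|T\|^{J-j}\,\|T^\top v\|\le\tfrac{16}{15}\,15^{-(J+1-j)}[v]_B .
$$
Thus $\sum_j\|a_j\|^2\le\frac87[v]_B^2$. The $a_j$ are fixed by the first play, so given that play the sum is $\frac{32}7[v]_B^2$-sub-Gaussian. Its absolute value is at most $3.1\sqrt\ell\,[v]_B$, except with probability $2e^{-\ell}$.

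*The remaining term.* Using $\beta\le6\sqrt{2d\ell}$ and $15^J\ge\sqrt d$,
$$
|v^\top T^{J+1}r_0|\le\tfrac{16}{15}\sigma\beta[v]_B\cdot15^{-J}\cdot\tfrac1{45\sigma}\le0.3\sqrt\ell\,[v]_B .
$$
A union bound over $v\in\mathcal V$ finishes the proof. ∎

## D Proofs of sample complexity with unknown $\Gamma$

### D.1 Proof of Lemma 2

The sparsification theorem of [21], with parameter $4$, states the following. For vectors $a_i\in\mathbb R^{p}$ there are weights $s_i\ge0$, at most $4p$ of them nonzero, such that
$$
\sum_i a_ia_i^\top\preceq\sum_i s_ia_ia_i^\top\preceq9\sum_i a_ia_i^\top .
$$
Apply it to the vectors $\sqrt{n_z}\,(z,1)\in\mathbb R^{d+1}$, where $n$ attains $\mathrm{val}(\mathcal G)$. The upper left block shows that the weights $s_zn_z$ are feasible. The last diagonal entry shows that $\sum_z s_zn_z\le9\,\mathrm{val}(\mathcal G)$. Take $\lceil s_zn_z\rceil$ copies of each $z$. ∎

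### D.2 Proof of Proposition 3

Write $V_k=V_{B_k}$ and $\alpha_k=b_k^2\|\Gamma^{-1}V_k^{-1}\Gamma^{-\top}\|=b_k^2/s_{\min}(V_k^{1/2}\Gamma)^2$.

Since $\mathrm{val}(\mathcal Z)=d$, we have $|B_1|\le C\beta_1^2$. Also $V_1\succeq(\beta_1^2/d)V(\lambda)$ for every design $\lambda$. This gives
$$
\alpha_1\le dM^*,\qquad[w^*-w]_{B_1}\le\sqrt{d\rho^*}\,\Delta_w/\beta_1. \tag{8}
$$
The hypothesis says that $(\widehat\Gamma_k-\Gamma)(\widehat\Gamma_k-\Gamma)^\top\preceq b_k^2V_k^{-1}$. Applying $(X+Y)(X+Y)^\top\preceq2XX^\top+2YY^\top$ twice,
$$
\Gamma\Gamma^\top\preceq U_k\preceq4\Gamma\Gamma^\top+6b_k^2V_k^{-1}. \tag{9}
$$

*Batch sizes.* For invertible $X$, a matrix $V$ dominates $gg^\top$ for all $g\in X\mathbb B$ exactly when $V\succeq XX^\top$. The left side of (9) gives $U_k^{-1}\preceq\Gamma^{-\top}\Gamma^{-1}$. By (5), $\mathrm{val}(U_k^{-1/2}\mathbb B)\le M^*/\sigma^2$. Lemma 2 now gives $|B_{k+1}|\le C\bar M\beta_{k+1}^2$.

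*Termination.* By construction, $b_{k+1}^2V_{k+1}^{-1}\preceq U_k/72^2$. The right side of (9) gives $\alpha_{k+1}\le(4+6\alpha_k)/72^2$.

By Weyl's inequality, the smallest singular values of $V_k^{1/2}\widehat\Gamma_k$ and $V_k^{1/2}\Gamma$ differ by at most $b_k$. If the test fails in round $k$, then $\alpha_k>18^{-2}$, and therefore $\alpha_{k+1}\le\alpha_k/2$. By (8), failure in round $k$ thus implies $18^{-2}<2^{1-k}dM^*$. This bounds $k_0$. When the test succeeds, $s_{\min}(V_k^{1/2}\Gamma)\ge16b_k$. ∎

### D.3 Proof of Theorem 4

**Part 1: correctness.** Call a round $k\le k_0$ *good* if it satisfies the hypothesis of Proposition 3. Call a round $k>k_0$ good if the conclusions of Theorem 1 hold with $\ell=\ell_k$ and $\mathcal V=\{w^*-w:w\in\mathcal W\}$.

If the rounds of Algorithm 2 are good, then $s_{\min}(V_{Q_k}^{1/2}\Gamma)\ge16b_k$ for all $k>k_0$, which is (4). By Lemma 7 and Theorem 1, round $k$ is the first bad round with probability at most $\delta/(2k^2)$. So all rounds are good with probability at least $1-\delta$, and we work on this event.

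We claim that for $k>k_0$,
$$
[w-w']_{B_k}\le h_k\qquad\text{for all }w,w'\in\mathcal W_k. \tag{10}
$$
Lemma 8 with $Q=B=B_{k_0}$ gives
$$
\tfrac{14}{15}[v]_{B_{k_0}}\le\|V_{B_{k_0}}^{-1/2}\widehat\Gamma_{k_0}^{-\top}v\|\le\tfrac{16}{15}[v]_{B_{k_0}}. \tag{11}
$$
Since $B_{k_0+1}\supseteq B_{k_0}$, this proves (10) for $k=k_0+1$.

Now assume (10) for $k$. Let $T_k=I-\widehat\Gamma_k^{-1}\Gamma$, and let $v=w-w'$ with $w,w'\in\mathcal W_{k+1}$. The design step ensures $[v-T_k^\top v]_{B_{k+1}}\le h_k/4$. Since $B_{k+1}\supseteq Q_k$, Lemma 8 gives $[T_k^\top v]_{B_{k+1}}\le h_k/15$. The two bounds sum to less than $h_{k+1}$, which proves the claim.

Suppose $w^*\in\mathcal W_k$. By (10) and Theorem 1, every $w\in\mathcal W_k$ satisfies
$$
|(w^*-w)^\top(\widehat\theta_k-\theta)|\le4\sqrt{\ell_k}\,h_k .
$$
Hence $w^*$ survives round $k$, and by induction it survives every round. Moreover, the largest gap $D_{k+1}$ in $\mathcal W_{k+1}$ satisfies
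$$
D_{k+1}\le8\sqrt{\ell_k}\,h_k. \tag{12}
$$

**Part 2: the number of rounds.** Combine (8), (11), $B_{k_0}\supseteq B_1$ and $\beta_1\ge6\sqrt{\ell_1}$ to get $h_{k_0+1}\le\sqrt{d\rho^*/\ell_1}\,\Delta_{\max}$. Also $\ell_k=\ell_1+2\log k\le k^2\ell_1$. So (12) gives
$$
D_{k+1}\le16k\,2^{k_0-k}\sqrt{d\rho^*}\,\Delta_{\max}.
$$
The algorithm stops once $D_{k+1}<\Delta_{\min}$. By Proposition 3, the last round $K$ therefore satisfies $K\le C\Lambda$. In particular, $\ell_K\le CL$.

**Part 3: sample complexity.** Proposition 3 gives $|Q_k|\le C\bar M\beta_k^2$. To bound $|B_{k+1}|$, write, for $w,w'\in\mathcal W_{k+1}$,
$$
\widehat\Gamma_k^{-\top}(w-w')=\Gamma^{-\top}(w-w')-\Gamma^{-\top}T_k^\top(w-w').
$$
Adding feasible weights shows that $\mathrm{val}(\mathcal G-\mathcal G')\le2\,\mathrm{val}(\mathcal G)+2\,\mathrm{val}(\mathcal G')$, where $\mathcal G-\mathcal G'$ is the set of differences.

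By (5) and $w-w'=(w^*-w')-(w^*-w)$, the vectors $\Gamma^{-\top}(w-w')$ form a set of value at most $4\rho^*D_{k+1}^2$. By Lemma 8 and (10), $\|T_k^\top(w-w')\|\le2b_kh_k$. So the vectors $\Gamma^{-\top}T_k^\top(w-w')$ form a set of value at most $4M^*\beta_k^2h_k^2$. Lemma 2 yields
$$
|B_{k+1}|\le C\big(\rho^*D_{k+1}^2/h_k^2+\bar M\beta_{k+1}^2\big). \tag{13}
$$
Put $q_k=8\sqrt{\ell_K}\,h_k$, which halves in each round. By (12), for $k_0<k<K$ we have $\Delta_{\min}\le D_{k+1}\le q_k\wedge\Delta_{\max}$. Therefore
$$
\sum_{k_0<k<K}\frac{D_{k+1}^2}{h_k^2}\le64\ell_K\sum_{k:\,q_k\ge\Delta_{\min}}\Big(1\wedge\frac{\Delta_{\max}^2}{q_k^2}\Big)\le64\ell_K\Big(\frac73+\log_2\frac{\Delta_{\max}}{\Delta_{\min}}\Big).
$$
A round $k\le k_0$ uses $|B_k|\le C\bar M\beta_k^2$ pulls. A round $k>k_0$ uses $2|B_k|+J|Q_k|$ pulls, and $B_{k_0+1}=Q_{k_0+1}$. Summing and using (13),
$$
\tau\le C\rho^*\ell_K\log\frac{2\Delta_{\max}}{\Delta_{\min}}+CK(J+1)\bar M(d+\ell_K).
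$$
Substituting $K\le C\Lambda$ and $\ell_K\le CL$ gives the stated bound. ∎

## E Proof of the exact constant

**Part 1: correctness.** By Lemma 7 with $e=0$, the set $\Theta_i$ misses $\theta$ with probability at most $e^{-L_i}$. A wrong answer requires such a miss, and $\sum_ie^{-L_i}<\delta$. Part 2 shows that the algorithm stops almost surely.

**Part 2: sample complexity.** In this part, implied constants depend only on $(\mathcal Z,\mathcal W,\Gamma,\theta,\sigma)$. Because of the test $\widetilde\rho\le L_i$, epoch $i$ always uses $O(L_i^2)$ pulls.

Apply Lemma 7 with $\ell=L_i^{1/5}$ to each play of the epoch. Except with conditional probability $4\exp(-L_i^{1/5})$, each play has $\|\xi\|,\|G\|=O(L_i^{1/10})$. Assume this, and assume that $L_i$ exceeds a sufficiently large instance-dependent constant.

The Gram matrix of the first play has smallest eigenvalue of order $L_i^{4/5}$. So $\widetilde\Gamma$, $\widetilde\mu$ and hence $\widetilde\theta$ have errors $O(L_i^{-3/10})=O(\omega^3)$. In particular, $\widetilde w=w^*$.

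Every design allowed in step 2 has $s_{\min}(A(\lambda,\Gamma))=\Omega(\omega)$ and $\|A(\lambda,\widetilde\Gamma)-A(\lambda,\Gamma)\|=O(\omega^3)$. Uniformly over these designs,
$$
f(\lambda;\widetilde\Gamma,\widetilde\theta)=(1+O(\omega^2))\,f(\lambda;\Gamma,\theta). \tag{14}
$$
Mixing with the uniform design shows that the minimum of $f(\cdot\,;\Gamma,\theta)$ over the allowed designs lies in $[\rho^*,\rho^*/(1-\omega)]$. Thus $\widetilde\rho=(1+O(\omega))\rho^*$. The epoch reaches step 3 and uses $2\rho^*L_i+O(L_i^{9/10})$ pulls.

We next show that the epoch returns an answer. Let $\bar A=\Gamma^\top V_B\Gamma$. Then $s_{\min}(\bar A)=\Omega(L_i^{9/10})$, and (14) gives
$$
\|w^*-w\|_{\bar A^{-1}}\le\frac{(1+O(\omega^2))\,\Delta_w}{R\sqrt{1+\omega}}\qquad\text{for all }w\ne w^* .
$$
Take $\theta'\in\Theta_i$ and put $u=\theta-\theta'$. The definition of $\Theta_i$ reads $\|V_B^{1/2}\Gamma u+Gu+\xi\|\le R$. Here $\|Gu\|=O(L_i^{-7/20})\|u\|_{\bar A}$ and $\|\xi\|=O(L_i^{-2/5})R$. Hence $\|u\|_{\bar A}\le(1+O(\omega^2))R$. By Cauchy–Schwarz,
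$$
|(w^*-w)^\top u|\le\frac{1+O(\omega^2)}{\sqrt{1+\omega}}\,\Delta_w<\Delta_w .
$$
So $w^*$ is the unique maximizer for every $\theta'\in\Theta_i$, and the algorithm stops.

The failure probabilities tend to zero with $i$, so the algorithm stops almost surely for every $\delta$. For small $\delta$, the argument applies to every epoch, and
$$
\mathbb E\tau\le2\rho^*L_1+O(L_1^{9/10})+\sum_{i\ge1}O(L_{i+1}^2)\exp(-L_i^{1/5}).
$$
The last sum is $O(1)$, which proves the upper bound.

**Part 3: the converse.** Take $\eta_t=0$ and i.i.d. $\varepsilon_t\sim\mathcal N(0,1)$. We may assume that $\mathbb E\tau<\infty$ and that $\kappa=\log\frac1{2.4\delta}$ is positive. Let $n_z$ be the expected number of pulls of $z$, and put $\bar A=\sum_zn_z\Gamma^\top zz^\top\Gamma$.

The change-of-measure lemma of [22] states that a $\delta$-PAC algorithm satisfies $\sum_zn_z\mathrm{KL}_z\ge\kappa$ against any instance with a different best answer. Here $\mathrm{KL}_z$ is the divergence contributed by one pull of $z$. For the alternative $\theta-u$, this reads $u^\top\bar Au\ge2\kappa$.

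By continuity, the inequality holds whenever $(w^*-w)^\top u\ge\Delta_w$ for some $w\neq w^*$. By homogeneity,
$$
\bar A\succeq\frac{2\kappa}{\Delta_w^2}(w^*-w)(w^*-w)^\top\qquad\text{for every }w\ne w^*.
$$
The definition of $\rho^*$ now gives $\mathbb E\tau=\sum_zn_z\ge2\kappa\rho^*$. ∎
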